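# Guard zone learning converges under every adaptive metric exactly for strictly unimodal elliptical densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** The guard zones algorithm updates an estimate of a class mean only with samples that fall in an ellipsoid centred at the current estimate. Suppose that the class has a density with finite second moments and that the gains satisfy the usual conditions. Let the ellipsoid depend on the past in any way that keeps the acceptance probability bounded away from zero. We prove that all such algorithms converge to the mean if and only if the density is elliptical and strictly unimodal. For a positive, analytic, non-elliptical density with polynomial decay in three or more dimensions, almost any point can be made the limit with probability close to one. For symmetric, nearly normal log-concave densities we determine, up to an absolute factor, the acceptance probability that guarantees convergence.

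**Key words:** Guard zone, stochastic approximation, robust estimation, elliptical distribution, characterization of ellipsoids.

## 1. Introduction

A recognition system that learns while it operates needs protection from unrepresentative samples. Chien (1970) and Pal et al. (1980) provided it by ignoring every sample that lies too far from the current estimate of the class mean. Pathak and Pal (1986) united these methods in the Generalized Guard Zones Algorithm (GGA), whose metric may change from stage to stage and may depend on the data.

Their Proposition 1 asserts that the GGA converges to the mean of any continuous distribution with finite dispersion, provided the acceptance probability stays away from zero. The proof assumes that an accepted sample has the same expectation as an unselected one, which is false in general. This leaves open for which classes the assertion is true.

Related work gives sufficient conditions. With a fixed zone, the mean step is the mean shift of Fukunaga and Hostetler (1975), and symmetry with strict log-concavity is enough. In robust statistics, uniqueness of location and scatter functionals is usually proved for unimodal elliptical densities (Davies, 1987). Tatsuoka and Tyler (2000) extended it to some non-elliptical symmetric ones. One might therefore expect ellipticity to be only a convenience.

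We show that it is necessary once the metric is free to adapt. With no smoothness or symmetry assumed, the assertion of Pathak and Pal holds exactly for the strictly unimodal elliptical densities (Proposition 1). Under mild regularity, a non-elliptical class is already mislearned, with positive probability, by three fixed zones used periodically (Proposition 2). If the density is also analytic and the dimension is at least three, almost any limit can be produced (Proposition 3).

The failing rules are built from the density and may accept few samples. Proposition 4 therefore gives a rule for the threshold: for symmetric, nearly normal classes, the acceptance probability needed is proportional to the departure from normality, whatever the dimension.

Switching between stable systems is a familiar source of instability in control theory (Liberzon, 2003). Elliptical laws have been characterized by linear regressions (Eaton, 1986), and ellipsoids by symmetric sections (Olovianishnikov, 1941). Our main new step is to deduce, from convergence of the algorithm alone, that the density is symmetric and unimodal on almost every line.

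## 2. The algorithm and its mean step

Let $X_1,X_2,\dots$ be independent samples from one class in $\mathbb R^N$, and let $\mathcal F_k=\sigma(X_1,\dots,X_k)$. A prime denotes transposition. We assume throughout:

(A1) The class has a density $f$, a mean $\mu$ and a finite dispersion matrix $\Sigma$.

(A2) The gains are fixed numbers with $0<a_k\le1$, $\sum a_k=\infty$ and $\sum a_k^2<\infty$.

Only where stated, we also assume:

(A3) $f$ is continuous and positive, and $|x|^{N+2}f(x)$ is bounded.

**Definition.** A *zone* is a set $K=\{y:y'Ay\le\lambda^2\}$, with $A$ positive definite and $\lambda>0$. A *rule* is a sequence of zones $K_k$, $k\ge2$, with $K_k$ measurable with respect to $\mathcal F_{k-1}$.

The GGA for the mean is
$$m_1=X_1,\qquad m_k=m_{k-1}+a_k(X_k-m_{k-1})\,\mathbf 1\{X_k-m_{k-1}\in K_k\}.$$
Its acceptance probability and mean step are given by the bounded continuous functions
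$$p_K(m)=\int_K f(m+y)\,dy,\qquad h_K(m)=\int_K y\,f(m+y)\,dy .$$
Write $p_k=p_{K_k}(m_{k-1})$. A rule has *level* $\delta$ if $p_k\ge\delta$ almost surely for all $k$. Condition (C2) of Pathak and Pal says that the level is positive.

**Definition.** The density is *elliptical* if $f(x)=g((x-\mu)'B(x-\mu))$ almost everywhere, with $B$ positive definite. It is *strictly unimodal elliptical* if $g$ can be taken nonincreasing on $(0,\infty)$ and strictly decreasing where it is positive.

### Special cases

(1) Suppose that the zone is fixed and that $f$ is positive, even and strictly log-concave. Then $2Ah_K=\nabla\Phi$, where
$$\Phi(m)=\int(\lambda^2-y'Ay)_+f(m+y)\,dy .$$
This function is log-concave and has a strict maximum at $0$ (Anderson, 1955). Hence $m'Ah_K(m)<0$ for $m\ne0$. Theorem 1 below, applied to $m_k'Am_k$, gives $m_k\to0$ almost surely.

(2) A class with $N\ge2$ independent logistic features is covered by (1), so every fixed zone learns its mean. It also satisfies the hypotheses on $f$ in Propositions 2 and 3.

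## 3. Convergence under adaptive metrics

Besides standard facts, we use four known results.

**Theorem 1** (Robbins and Siegmund, 1971). *Let $V_k,b_k,c_k,d_k$ be nonnegative and adapted, with $E[V_{k+1}\mid\mathcal F_k]\le(1+b_k)V_k+c_k-d_k$ and $\sum(b_k+c_k)<\infty$ almost surely. Then almost surely $V_k$ has a finite limit and $\sum d_k<\infty$.*

**Theorem 2** (Brascamp and Lieb, 1976). *If a probability density is proportional to $e^{-V}$ on a convex set, vanishes elsewhere, and $\nabla^2V\succeq\kappa I$ with $\kappa>0$, then $\operatorname{Var}\psi\le\kappa^{-1}E|\nabla\psi|^2$ for every $C^1$ function $\psi$.*

**Theorem 3** (Maschke, Pick and Berwald; see Nomizu and Sasaki, 1994). *Let $M$ be a connected smooth hypersurface in $\mathbb R^N$, $N\ge3$, with nondegenerate second fundamental form. At each point, write $M$ as a graph over its tangent hyperplane. If the cubic Taylor term is always divisible by the quadratic one, then $M$ lies in a quadric.*

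**Theorem 4** (Bialy, 2024). *Let a smooth closed convex plane curve have positive curvature. If its whole exterior is foliated by closed curves that surround it and are invariant under its outer billiard map, then it is an ellipse.*

The outer billiard map reflects an exterior point in the point of contact of its right-hand tangent to the curve.

Our results are as follows.

**Proposition 1.** *For every $N\ge1$, the following are equivalent.*

(a) *$f$ is strictly unimodal elliptical.*

(b) *For every rule, $m_k\to\mu$ almost surely on the event $\{\liminf p_k>0\}$.*

(c) *For every rule of positive level, $m_k\to\mu$ almost surely.*

**Proposition 2.** *Let $N\ge2$, let the gains be nonincreasing, and let $f$ be non-elliptical and satisfy* (A3). *There are a deterministic periodic rule using at most three zones, and a $\delta>0$, such that with positive probability $p_k\ge\delta$ and $|m_k-\mu|\ge\delta$ for all $k\ge2$.*

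**Proposition 3.** *Let $f$ be real-analytic and non-elliptical, and let it satisfy* (A3). *Suppose that $N\ge3$, or that $N=2$ and $\nabla^2\log f$ is everywhere negative definite. There is a closed set $Z$ of Lebesgue measure zero such that, for every $x\notin Z$ and $\varepsilon>0$, some rule of positive level gives*
$$P[m_k\to x]\ge1-\varepsilon .$$

**Proposition 4.** *For $0<\eta\le1/3$, let $\mathcal D_\eta$ consist of the densities $e^{-V}$, with $V$ of class $C^2$, that are symmetric about their mean and satisfy*
$$(1-\eta)B\preceq\nabla^2V\preceq(1+\eta)B$$
*for some positive definite $B$.*

(a) *For $f\in\mathcal D_\eta$, every rule of level $2\eta$ gives $m_k\to\mu$ almost surely.*

(b) *There are absolute constants $c_0,\eta_0>0$ such that, for all $N\ge2$ and $\eta\le\eta_0$, some $f\in\mathcal D_\eta$ and some rule of level $c_0\eta$ give a limit other than $\mu$ with positive probability.*

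### Proofs of Propositions

We begin with three observations. Whenever a construction of level $\delta<1$ leaves the zone unspecified, we take the smallest ball of integer radius whose acceptance probability is at least $\delta$.

**(i) Holding the estimate at a point.** For any $x$,
$$E\big[|m_k-x|^2\mid\mathcal F_{k-1}\big]\le|m_{k-1}-x|^2+2a_k(m_{k-1}-x)'h_{K_k}(m_{k-1})+a_k^2\big(\operatorname{tr}\Sigma+|m_{k-1}-\mu|^2\big).\tag{1}$$
Put
$$U(x)=\{u:|u|=1,\ u'h_K(x)\ge0\text{ for every zone }K\}.$$
Call $x$ *balanced* if $U(x)$ is empty. By compactness there are then finitely many zones $K^j$, with $p_{K^j}(x)>0$, and a $\kappa>0$ such that $\min_j u'h_{K^j}(x)\le-2\kappa$ for all unit $u$. In particular the balanced points form an open set.

Fix $0<\delta<\min_jp_{K^j}(x)$. On a closed ball $D$ of small radius $\rho$ about $x$, we can choose $K(m)$ measurably among the $K^j$ so that
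$$p_{K(m)}(m)\ge\delta,\qquad (m-x)'h_{K(m)}(m)\le-\kappa|m-x| .\tag{2}$$
Call $x$ *flat* if $f$ is almost everywhere equal to a positive constant near $x$. In that case a single small ball gives (2) with $\kappa=0$ and some $\delta>0$.

Suppose $m_n\in D$, and use $K(m_{k-1})$ until the estimate leaves $D$. By (1) and (2), for a suitable constant $C$, the process $|m_k-x|^2+C\sum_{j>k}a_j^2$, stopped at that time, is a nonnegative supermartingale. Therefore
$$P[\text{the estimate ever leaves }D\mid\mathcal F_n]\le\rho^{-2}\Big(|m_n-x|^2+C\sum_{k>n}a_k^2\Big).\tag{3}$$
If $\kappa>0$ and the estimate never leaves, Theorem 1 shows that $|m_k-x|$ converges and that $\sum a_k|m_{k-1}-x|<\infty$. Hence $m_k\to x$.

The estimate can also be brought near $x$. Take a ball of radius $R$ about $x$ containing every $x+K(m)$. In both cases each closed half of this ball has positive probability. Up to stage $n$, while the estimate is in this ball, use the spherical zone of radius $2R$. Its acceptance probability is at least $\delta$.

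With positive probability, $X_1,\dots,X_n$ all lie in the ball and $(X_k-x)'(m_{k-1}-x)\le0$ for $2\le k\le n$. On that event
$$|m_k-x|^2\le(1-a_k)|m_{k-1}-x|^2+a_k^2R^2 .$$
By (A2), the bound (3) is then below one for large $n$. We have proved:

(H) *If $x$ is balanced or flat, some rule of level $\delta$ eventually keeps $m_k$ in $D$ with positive probability. If $x$ is balanced, $m_k\to x$ almost surely on that event.*

**(ii) Thin zones.** For a unit vector $\theta$ and $s>0$, put
$$H_s(m,\theta)=\int_{\mathbb R}t\,e^{-st^2}f(m+t\theta)\,dt .$$
The function $e^{-y'Ay}$ is a mixture of indicators of zones. Thus $u'\int y\,e^{-y'Ay}f(m+y)\,dy\ge0$ for $u\in U(m)$.

Write $y=t\theta+z$ with $z\perp\theta$, take $y'Ay=st^2+|z|^2/\varepsilon^2$, and divide by $(\sqrt\pi\,\varepsilon)^{N-1}$. As $\varepsilon\to0$, the vector integral tends to $\theta H_s(m,\theta)$ in $L^1(dm)$. So, for fixed $\theta$ and $s$ and almost every $m$,
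$$(u'\theta)\,H_s(m,\theta)\ge0\quad\text{for all }u\in U(m).\tag{4}$$

Under (A3) the convergence is pointwise, and (4) holds for all $m$, $\theta$ and $s\ge0$. Continuity in $\theta$ then gives $H_s(m,\theta)=0$ for $\theta\perp u$. By uniqueness of Laplace transforms,
$$f(m+y)=f(m-y)\quad\text{whenever }u\in U(m)\text{ and }y\perp u.\tag{5}$$

**(iii) Following a differential equation.** This is the usual comparison (see Benaïm, 1999). Assume (A3), so that each $h_K$ is Lipschitz, and use finitely many zones. Then
$$m_k=m_{k-1}+a_k\big(h_{K_k}(m_{k-1})+\xi_k\big)$$
with bounded martingale differences $\xi_k$.

Given $\varepsilon>0$, take $n$ large. By Doob's inequality, with probability at least $1-\varepsilon$ given $\mathcal F_n$, all the sums $\sum_{i<k\le j}a_k\xi_k$ with $i\ge n$ have norm at most $\varepsilon$. Measure time by the sum of the gains. On this event, Gronwall's inequality shows that on any stretch of duration at most $\tau$ using one zone $K$, the estimates follow $\dot m=h_K(m)$ to within $C_\tau\varepsilon$.

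For a rule of period $q$ and nonincreasing gains, the same holds with $h_K$ replaced by its average over a period. Indeed, averaging changes the displacement over a period starting at $k$ by $O(a_k^2+a_k-a_{k+q})$, and these errors are summable.

**Proof of Proposition 1.** Assume (a). The algorithm commutes with affine maps, so take $\mu=0$ and $B=I$. Since $K=-K$,
$$2m'h_K(m)=-\int_K\Delta_m(y)\,dy,\qquad \Delta_m(y)=(m'y)\big(f(m-y)-f(m+y)\big)\ge0 .$$
By (1) and Theorem 1, almost surely $|m_k|$ converges and $\sum a_k\int_{K_k}\Delta_{m_{k-1}}<\infty$. Along a subsequence, therefore, $m_{k-1}$ tends to some $m$ and $\int_{K_k}\Delta_{m_{k-1}}\to0$.

Suppose $m\ne0$, and let $S$ be any ball. Continuity of translation in $L^1$ gives $\int_{K_k\cap S}\Delta_m\to0$ along the subsequence. By strict unimodality, $\Delta_m>0$ almost everywhere on $\{y:f(m+y)>0\}$. Absolute continuity then gives $\int_{K_k\cap S}f(m+y)\,dy\to0$. Since $S$ is arbitrary, $p_k\to0$ along the subsequence. Thus $\liminf p_k>0$ forces $m=0$, and so $m_k\to0$. This proves (b), which implies (c).

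Now assume (c). The balanced points and the flat points form open sets. By (H), applied at a point other than $\mu$, both sets are empty.

*Step 1: $f$ is symmetric and unimodal on almost every line.* The set of pairs $(m,\theta)$ such that $u'\theta\ne0$ for some $u\in U(m)$ is $\sigma$-compact. For every $m$ it contains almost every $\theta$. By Fubini's theorem and (4), for almost every $\theta$ and almost every $m$,
$$H_s(m,\theta)H_r(m,\theta)\ge0\quad\text{for all rational }r,s>0 .$$

On almost every line of such a direction, the restriction $\varphi$ of $f$ is integrable and has a finite first moment. If $\varphi$ is not null, let $\bar t$ be its centroid. On this line $H_s(t)$ is jointly continuous in $s\ge0$ and the position $t$. So $H_s(t)H_0(t)\ge0$ everywhere, where $H_0(t)=(\bar t-t)\int\varphi$.

Hence $H_s\ge0$ to the left of $\bar t$ and $H_s\le0$ to the right. In particular $H_s(\bar t)=0$ for all $s$, so $\varphi$ is symmetric about $\bar t$. Moreover, $2sH_s$ is the derivative of the convolution of $\varphi$ with $e^{-st^2}$. Letting $s\to\infty$ shows that $\varphi$ agrees almost everywhere with a nonincreasing function of $|t-\bar t|$.

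*Step 2: the level sets are convex.* This step is familiar from the isoperimetric problem (see Fusco, 2004). Let $\ell>0$, suppose that $E=\{f>\ell\}$ has positive measure, and let $L_\ell$ be its set of points of density one.

By Step 1 and polar coordinates for $z-x$, we have $(1-\alpha)x+\alpha z\in E$ for almost all $(x,z,\alpha)\in E\times E\times(0,1)$. So for almost every $\alpha$ the open set
$$O_\alpha=\{\mathbf 1_{(1-\alpha)E}*\mathbf 1_{\alpha E}>0\}$$
lies in $E$ up to a null set, and hence lies in $L_\ell$. On the other hand,
$$L_\ell\subset(1-\alpha)L_\ell+\alpha L_\ell\subset O_\alpha .$$
Thus $L_\ell$ is open and closed under convex combinations with almost every weight, so it is convex. It has finite volume, so it is bounded.

*Step 3: conclusion.* The sets $L_\ell$ are nested. The nonempty ones cannot all coincide, since there would then be flat points. By Step 1 and continuity, a line meeting two of them cuts chords with a common midpoint.

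They are therefore concentric homothetic ellipsoids, by Lemma 1 if $N\ge2$ and directly if $N=1$. Hence $f$ is elliptical with $g$ nonincreasing, and the centre is $\mu$ by symmetry. An interval on which $g$ is a positive constant would give flat points. So (a) holds. ∎

**Lemma 1.** *Let $L_1\subsetneq L_2$ be nonempty bounded open convex sets in $\mathbb R^N$, $N\ge2$. If every line meeting $L_1$ cuts them in chords with a common midpoint, they are concentric homothetic ellipsoids.*

We claim no novelty for this lemma, which is close to Olovianishnikov's theorem. The proof borrows the differential identity used in the converse of Abel's theorem (see Griffiths, 1976).

*Proof.* Write lines as $\{(b+ta,t):t\in\mathbb R\}$, with $a,b\in\mathbb R^{N-1}$. Choose the axes so that some line with $a=0$ meets both $L_1$ and $L_2\setminus\overline{L_1}$.

On the open set of lines meeting $L_1$, the endpoints $t=c\pm w_i$ of the two chords are locally Lipschitz in $(a,b)$. An endpoint $t$ is unchanged when $(a,b)$ moves to $(a+e,b-te)$. Hence $\nabla_at=t\nabla_bt$ almost everywhere. Adding and subtracting these identities gives, for $i=1,2$,
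$$2\nabla_ac=\nabla_b(c^2+w_i^2),\qquad \nabla_aw_i^2=c\,\nabla_bw_i^2+2w_i^2\,\nabla_bc .\tag{6}$$

By the first equation, $d=w_2^2-w_1^2$ depends only on $a$. It is positive near $a=0$. By the second, $\nabla_bc=\nabla_ad/(2d)$ there. So $c$ is affine in $b$, with coefficients locally Lipschitz in $a$. The first equation now shows that, for almost every small $a$, $w_1^2$ is a polynomial in $b$ of degree at most two.

For such $a$, the function $Q=(t-c)^2-w_1^2$ is a quadratic polynomial on $\mathbb R^N$. It is negative in $L_1$ and vanishes at the ends of all chords of this direction.

Every other boundary point has a supporting hyperplane parallel to the direction. Since almost every boundary point has only one supporting hyperplane, Fubini's theorem shows that these other points have zero area for almost every $a$. For a suitable $a$, therefore, $Q=0$ on all of $\partial L_1$. Then $Q$ has a minimum inside $L_1$, so it is convex and $L_1=\{Q<0\}$. Being bounded, $L_1$ is an ellipsoid.

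Make $L_1$ the unit ball. The ends of any chord of $L_2$ that meets $L_1$ then have equal norms. Given $x\in\partial L_2$, every nearby point of $\partial L_2$ is joined by such a chord to the boundary point opposite $x$. So the norm is locally constant on the connected set $\partial L_2$. ∎

**Proof of Proposition 2.** There is a balanced point $x$. Otherwise Steps 1 and 2 and Lemma 1 would make $f$ elliptical, because under (A3) its level sets do not all coincide.

Let $\gamma(\theta,t)>0$ and $z(\theta,t)$ be the integral and the centroid of $f$ on the hyperplane $\theta'y=t$. Both are continuous by (A3). The field $\theta\mapsto z(\theta,\theta'x)-x$ is even and tangent to the sphere. It has a zero, since otherwise its normalization would be an even map homotopic to the identity, whereas even maps have even degree.

So $x$ is the centroid of a section. Shifting the section slightly and reversing $\theta$ if necessary, we obtain a balanced point $z(\theta,t_0)$ with $t_0>\theta'\mu$. Fix this $\theta$, omit it from the notation, and write $t=\theta'm$.

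Choose a zone $K^1$ with $\theta'h_{K^1}(z(t_0))>0$. For small $\beta>0$, the field $h_{K^1}(m)+\beta(\mu-m)$ has a positive $\theta$-component at $z(t_0)$. Since $h_{K^1}$ is bounded, that component is negative at $z(t_1)$ for some $t_1>t_0$. Both signs persist for $v=h_{K^1}+\beta h_{K^2}$, where $K^2$ is a large ball.

Take $\rho$ so small that these signs hold within $2\rho$ of the two points. Choose a smooth curve $\tilde z$ with $\theta'\tilde z(t)=t$ and $|\tilde z-z|\le\rho/2$ on $[t_0,t_1]$. Put
$$T=\{m:t_0\le t\le t_1,\ |m-\tilde z(t)|\le\rho\},\qquad v_0(m)=\gamma(t)\,(z(t)-m).$$
Then $\mu\notin T$ and $\theta'v_0=0$. On the side of the tube $T$,
$$(m-\tilde z(t))'v_0(m)\le-\gamma(t)\rho^2/2 .$$
For small $\varepsilon>0$, the field $v_0+\varepsilon v$ therefore points strictly inwards on the side and on both ends of $T$.

Let $K^0$ have semi-axis $w$ along $\theta$ and all other semi-axes equal to $R$. As $w\to0$ and then $R\to\infty$, the field $h_{K^0}/(2w)$ tends to $v_0$ uniformly on $T$. Hence some convex combination of $h_{K^0},h_{K^1},h_{K^2}$ with rational weights points strictly inwards. Use the three zones periodically with these frequencies.

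The flow of the averaged field preserves $T$, and at times in $[1,2]$ it maps $T$ into a compact subset of its interior. With positive probability $X_1,\dots,X_n$, and hence $m_1,\dots,m_n$, lie in a ball inside $T$. For large $n$, apply (iii) to successive stretches of duration between 1 and 2. With positive probability every stretch starts in $T$ and stays in a small neighbourhood of $T$. There the three acceptance probabilities and the distance to $\mu$ are bounded below. ∎

**Proof of Proposition 3.** Let $Z$ be the closed set of points that are not balanced.

*Step 1: $Z$ is null.* If $u\in U(m)$, then (5) shows that $\nabla f(m)$ is a multiple of $u$. So, for every skew-symmetric matrix $\Omega$, the analytic function
$$f(m+\Omega\nabla f(m))-f(m-\Omega\nabla f(m))$$
vanishes on $Z$.

If $Z$ had positive measure, all these functions would vanish identically. Then $f$ would be symmetric on every tangent hyperplane of a regular level surface, about the point of contact. Such a surface exists by Sard's theorem and is compact by (A3). Near its farthest point from the origin, its second fundamental form is definite. Lemma 2 below would make $f$ elliptical.

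*Step 2: every open set can be reached from every balanced point $x_0$.* Let $\Gamma$ be the closure of the set reached from $x_0$ by following finitely many of the flows $\dot m=h_K(m)$ forward in time. These flows preserve $\Gamma$. So, if $m$ is a point of $\Gamma$ nearest to some $z\notin\Gamma$, then
$$(m-z)/|m-z|\in U(m).\tag{7}$$

Suppose $z$ had two nearest points $m$ and $m^*$. Let $\theta$ be the unit vector from $m$ towards $m^*$. Then $(m-z)'\theta<0<(m^*-z)'\theta$, and (4) gives $H_0(m,\theta)\le0\le H_0(m^*,\theta)$. This is impossible, because
$$H_0(m,\theta)-H_0(m^*,\theta)=|m^*-m|\int f(m+t\theta)\,dt>0 .$$
A closed set in $\mathbb R^N$ with unique nearest points is convex (the Bunt–Motzkin theorem). Thus $\Gamma$ is convex.

Suppose $\Gamma\ne\mathbb R^N$. By (7), every inner unit normal at a boundary point $m$ lies in $U(m)$. So $x_0$ is an interior point. By (5), $f$ is symmetric on each supporting hyperplane about every point of contact. Two centres would make $f$ periodic on that hyperplane, contrary to (A3). Hence $\Gamma$ is strictly convex.

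The tangential derivatives of $f$ vanish on $\partial\Gamma$, so $f$ equals a constant $\ell$ on an open piece $S$ of $\partial\Gamma$. Let $j$ be the least order of vanishing of $f-\ell$ on $S$. Some derivative of $f-\ell$ of order $j-1$ vanishes on $S$ and has nonzero gradient at a point of $S$. Near that point $S$ is an analytic hypersurface.

Its Gauss map is injective, so it has open image. By Sard's theorem, the second fundamental form is definite somewhere. Lemma 2 again makes $f$ elliptical. This contradiction shows that $\Gamma=\mathbb R^N$.

*Step 3: the rule.* Let $x\notin Z$, take $D$ and $\rho$ from (i), and assume $\varepsilon<1$. Put $r=\rho\sqrt\varepsilon/2$. By Step 1 there is a compact set $F$ of balanced points with $P[X_1\in F]\ge1-\varepsilon/4$.

By Step 2, each point of $F$ has a bounded neighbourhood that some finite programme of zones and durations carries to within $r/2$ of $x$. Finitely many of these neighbourhoods cover the closed $\tau$-neighbourhood of $F$, for some $\tau>0$.

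If $X_1\in F$, use the spherical zone of radius $\tau/n$ up to stage $n$, so that $|m_n-X_1|\le\tau$. Next run a programme whose neighbourhood contains $m_n$. Then use the zones in (2) while the estimate is in $D$.

For large $n$, (iii) shows that the programme ends within $r$ of $x$ except with probability $\varepsilon/4$. By (3), the estimate then converges to $x$ except with probability $\varepsilon/2$. Only finitely many zones have been prescribed, on a bounded set of positions. Since $f>0$, the rule has positive level. ∎

**Lemma 2.** *Let $f$ be real-analytic and satisfy* (A3). *Let $N\ge3$, or let $N=2$ with $\nabla^2\log f$ negative definite. Suppose that $M$ is a piece of analytic hypersurface with definite second fundamental form, and that $f(m+y)=f(m-y)$ for all $m\in M$ and all $y$ tangent to $M$ at $m$. Then $f$ is elliptical.*

*Proof.* We may take $M$ connected. Then $f$ equals a constant $\ell>0$ on $M$.

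Let $N\ge3$. After shrinking $M$, write $f-\ell=\pm G^j$ near $M$, with $G$ analytic and $\nabla G\ne0$. On a tangent hyperplane, $G$ has one sign near the point of contact. So $G(m+y)=G(m-y)$ for small tangent $y$.

Write $M$ as a graph $\phi_2(y)+\phi_3(y)+\cdots$ over this hyperplane, with $\phi_i$ homogeneous of degree $i$. The cubic terms of the equation $G=0$ give
$$G_N\,\phi_3(y)+\phi_2(y)\sum_{i<N}G_{iN}\,y_i+\tfrac16D^3G(y,y,y)=0 ,$$
where the derivatives are taken at $m$. The last term vanishes by symmetry, so $\phi_2$ divides $\phi_3$.

By Theorem 3, $M$ lies in an ellipsoid, a paraboloid or a sheet of a hyperboloid. By analyticity $f=\ell$ on the whole of that surface. By (A3) the surface is bounded, so it is an ellipsoid.

Let $N=2$. The level curve $\{f=\ell\}$ is closed and analytic and has positive curvature. The assumed symmetry extends along it by analyticity. Its outer billiard map thus preserves all the level curves outside it, and these foliate the exterior. By Theorem 4 it is an ellipse.

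In either case, make this surface the unit sphere. The symmetry extends to all its tangent hyperplanes. Hence $f(x)=f(z)$ whenever $|x|=|z|=R>1$ and the angle between $x$ and $z$ is $2\arccos(1/R)$.

For $N\ge3$, two nearby points of the sphere of radius $R$ have a common partner $z$, so $f$ is constant on that sphere. For $N=2$, the angle is an irrational multiple of $\pi$ for a dense set of $R$, and continuity gives the same conclusion. So $f$ is radial outside the unit ball, and by analyticity everywhere. ∎

**Proof of Proposition 4.** (a) Take $\mu=0$ and $B=I$. Write $V(x)=|x|^2/2+W(x)$, so that $\|\nabla^2W\|\le\eta$. Let $m\ne0$, $e=m/|m|$ and $p_K(m)\ge2\eta$.

For $0\le t\le1$, let $E_t$ refer to the density proportional to $f(tm+y)$ on $K$. By symmetry $E_0y=0$. Differentiating,
$$\frac{d}{dt}E_t[e'y]=-|m|\Big(\sigma_t^2+\operatorname{Cov}_t\big(e'y,\ e'\nabla W(tm+y)\big)\Big),\qquad\sigma_t^2=\operatorname{Var}_t(e'y).\tag{8}$$
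By Theorem 2,
$$\operatorname{Var}_t\big(e'\nabla W(tm+y)\big)\le\frac{\eta^2}{1-\eta}\le\frac32\,\eta^2 .$$

On each line parallel to $e$, the conditional density of $X_1$ has log-second derivative at least $-(1+\eta)$. It is therefore bounded by $b=\sqrt{(1+\eta)/(2\pi)}$, and so is the density of $e'X_1$.

The function $p_K$ is even and log-concave, so $p_K(tm)\ge2\eta$. Under $E_t$, the density of $e'y$ is thus at most $b/(2\eta)$. A density bounded by $M$ has variance at least $1/(12M^2)$, which gives
$$\sigma_t^2\ge\frac{2\pi\eta^2}{3(1+\eta)}\ge\frac\pi2\,\eta^2 .$$
Since $\pi>3$, the Cauchy–Schwarz inequality bounds the bracket in (8) below by $\kappa\eta^2$, with an absolute $\kappa>0$. Integrating in $t$ gives $m'h_K(m)\le-2\kappa\eta^3|m|^2$. Now (1) and Theorem 1 yield $m_k\to0$.

(b) First let $N=2$. Fix a smooth even function $W\ge0$ with $\|\nabla^2W\|\le1$, supported within $1/2$ of the points $\pm(1,-2)$ and positive at those points. Let $f$ be proportional to $\exp(-|y|^2/2-\eta W(y))$. Then $f\in\mathcal D_\eta$ and $\mu=0$. We show that $x=(1,0)$ is balanced by zones whose acceptance probabilities are of order $\eta$.

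Take the ellipse $K$ with semi-axis $r\in\{1,3\}$ along $(\sin\alpha,\cos\alpha)$ and semi-axis $w$ along $(\cos\alpha,-\sin\alpha)$. Here $\alpha=\gamma\eta$ and $w=\omega\eta$, with constants $\gamma,\omega>0$. In coordinates $(t,z)$ along these axes, an accepted displacement has density on $K$ proportional to
$$\exp\big(-t\sin\alpha-t^2/2-z\cos\alpha-z^2/2-\eta W\big).$$
As $\eta\to0$,
$$Et=(\beta_r-\kappa_r\gamma)\eta+o(\eta),\qquad Ez=O(w^2).$$
Here $\kappa_r$ and $\beta_r$ are the means of $t^2$ and $-tW(1,t)$ under the density proportional to $(r^2-t^2)_+^{1/2}e^{-t^2/2}$. Thus $\kappa_r>0$, $\beta_1=0$ and $\beta_3>0$.

Divide the first coordinate of $h_K(x)/p_K(x)$ by $\eta^2$ and the second by $\eta$. The result is
$$(\beta_r-\kappa_r\gamma)\,(\gamma,1)+O(\omega^2)+o(1).$$
Choose two distinct values of $\gamma$ in $(0,\beta_3/\kappa_3)$. The coefficient is negative for $r=1$ and positive for $r=3$. So the four leading vectors point both ways along two different lines, and their convex hull has $0$ in its interior.

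This remains true for a small fixed $\omega$ and all small $\eta$. The four zones have acceptance probabilities exceeding $c_0\eta$, with $c_0$ absolute, and (H) applies.

For $N>2$, add independent standard normal coordinates and take $x=(1,0,\dots,0)$. Give the four zones very long axes in the new directions. By symmetry their mean steps at $x$ stay in the plane, and they still surround $0$ there.

For each $j\ge3$, add the two zones $\{(y_1\pm y_j)^2+|y|^2/R^2\le1\}$, with $R$ large. Their mean steps have zero components in the other new coordinates. At $\eta=0$ and $R=\infty$, their $j$-th components are nonzero and opposite in sign. These signs persist for all $\eta$ below an absolute constant and for large $R$, and the acceptance probabilities exceed an absolute constant. Together these zones balance $x$, and (H) completes the proof. ∎
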